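# The Price of Progressive Distillation: Tight Bounds for Tuning Inference Cost at Runtime

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive ensemble distillation asks for one network whose cost can be tuned at runtime and which competes with a separate model built for each budget. We determine the worst-case price of this flexibility when activations may be reused in any way. For early-exit inference over average budgets spanning a ratio $R$, the optimal slowdown is $\kappa\ln R+O(1)$, where $\kappa=\min_{\ell>0}(e^\ell-1)/\ell^2\approx1.544$. Against cascades with $k\ge2$ exits it is $\Theta_k(\ln R/\ln^{(k-1)}R)$, where $\ln^{(i)}$ is the $i$-fold logarithm. If computation can also be skipped, the product of the time and size overheads is $\Omega(\ln R)$, which is again tight. Under hard deadlines the price is exactly $4$. The lower bounds are unconditional and tolerate any constant-factor increase in error. The matching constructions share no activations between students.

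## 1 Introduction

A compressed model usually serves one inference budget. Dennis et al. [1] proposed distilling a teacher into a sequence of students, so that one ensemble serves many budgets. Execution may be interrupted from outside (*anytime inference*), or may stop when a tunable test succeeds (*early exit*). Their algorithm, B-DISTIL, lets students read earlier activations. In their anytime experiments it comes close to an oracle that uses a separate model for each budget.

How close to such an oracle can one always come? For interruptions, running models of doubling size loses at most a factor of $4$ [2]. One might expect a similar constant for early exit, and expect activation reuse to reduce it. We show that neither holds in the worst case. Our contributions are as follows.

- **Early exit has an unbounded price.** We determine it up to an additive constant (Theorem 1). The lower bound holds even if every weight is retrained for each budget, so that only the wiring is shared.
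- **We locate the source of the loss.** It is constant against two-exit cascades and unbounded against three, and we find its order for every fixed number of exits (Theorem 2). Routing and skipping remove it only at a matching cost in size (Theorem 3).
- **Connections do not improve worst-case guarantees.** We construct teachers for which every architecture is limited in the same way as a time-sharing schedule of separate networks (Theorem 5). In particular, the factor $4$ is optimal among all anytime networks (Theorem 4).

## 2 Background and Related Work

**Anytime inference.** Russell and Zilberstein [2] obtained the factor $4$ by doubling. Zilberstein et al. [3] proved it optimal among schedules of black-box algorithms; see also online bidding [4]. The closest result to Theorem 4 is by Hu et al. [5], who prove the same threshold for linear prediction from indivisible feature groups with given costs. Hu et al. [6] obtain a smaller constant by assuming that the late exits of each network are nearly optimal. Theorem 4 shows that some such assumption is necessary.

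**Early exits and cascades.** Multi-exit networks are commonly tuned to an average budget through their exit rules [7, 8]. Streeter [9] gives a constant-factor approximation for building a cascade under one accuracy constraint. Other work studies exit rules and the losses used to train them [10, 11]. To our knowledge, the cost of sharing one architecture among average budgets has not been determined. The logarithmic overhead of universal restarts [12] has a different cause, namely an unknown running-time distribution. Here the designer knows everything about the teacher and the data.

**Sharing in circuits.** The cost of several computations need not be the sum of their costs [13], so scheduling bounds do not automatically apply to networks. Drucker [14] showed how to realize prescribed joint costs in decision trees. For circuits on short inputs, we combine Shannon's counting argument [15], Lupanov's construction [16], and the approximate list-decoding view of XOR codes [17]. Round-robin execution and randomly shifted geometric grids [4] are standard tools.

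## 3 Progressive Distillation by Interleaving

### 3.1 Problem Formulation

An *instance* consists of a teacher $g:\{\pm1\}^d\to\{\pm1\}$ and an input distribution. Error is the probability of not returning $g(x)$. Activations lie in a set $\Sigma\supseteq\{-1,0,1\}$, which is either $\mathbb R$ or a fixed finite set, such as the 32-bit floats.

An *architecture* is a list of instructions, each taking one unit of time. A *gate* has two operands and an *exit* has one. An operand is an earlier gate, an input coordinate or the constant $0$. Each instruction reads at most one input coordinate.

A *setting* assigns any function $\Sigma^2\to\Sigma$ to each gate and any function $\Sigma\to\{-1,0,1\}$ to each exit, where $0$ means "no answer". A *network* is an architecture with a setting. Time therefore counts scalar operations, and all connections are allowed.

In *early-exit mode*, a network halts at its first nonzero answer, which must exist with probability one. In *anytime mode*, it keeps its latest nonzero answer. In either mode, $F_u(x)$ is the answer held at time $u$, or $0$ if there is none.

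Let $\mathrm{opt}_k(s)$ be the least error of a network with at most $k$ exits and mean halting time at most $s$, where $k=\infty$ is allowed. Thus $\mathrm{opt}_1$ formalizes the NO-RESCHED oracle of [1].

**Definition (Price).** Let $R>1$ and $C\ge1$. The price $\rho_k(R,C)$ is the infimum of those $\rho$ for which the following holds. For every instance and every $S\ge1$, there is one architecture that has, for each $s\in[S,RS]$, a setting with
$$\text{mean halting time}\le\rho s,\qquad \text{error}\le C\cdot\mathrm{opt}_k(s).$$
This architecture may have any number of exits. It may also be drawn at random, independently of $s$ and $x$. Settings may then depend on the draw, and time and error are averaged over it.

We use two variants.

- For $\rho_{\rm any}(R,C)$, one possibly random anytime network must have error at most $C\cdot\mathrm{opt}_1(s)$ at time $\rho s$.
- For $\rho_{\rm skip}(R,C,M)$, the oracle may use any number of exits but at most $Z$ instructions. The shared architecture may have $MZ$ instructions, and the guarantee must hold for every $Z\ge1$. Its setting includes an arbitrary rule that chooses the next instruction from the values computed so far. This rule is free, as are skipped instructions, whose values default to $0$.

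### 3.2 Algorithms

To *interleave* $K$ instruction lists, take one instruction from each in turn. Instruction $t$ of each list is then executed by time $Kt$. The settings below only switch exits on or off.

**Algorithm 1 (any number of exits).** Let $\ell\approx1.594$ attain the minimum defining $\kappa$.

1. Draw $\omega$ uniformly from $[0,\ell)$ and put $K=\lceil(\ln R)/\ell\rceil+1$.
2. Interleave optimal networks for the budgets $s_j=Se^{\omega+j\ell}$, $0\le j<K$.
3. Given $s$, enable only the network with the smallest $s_j\ge s$.

With few exits, it pays to borrow later stages from more accurate networks.

**Algorithm 2 ($k$ exits).** Put $K=\lceil\ln R\rceil$, $\ell_k=K$, and $\ell_{i-1}=\lceil(\ln\ell_i)/(2k)\rceil$ for $i=k,\dots,3$. Assume $R$ is large.

1. For $1\le j\le K$, take an optimal $k$-exit network for budget $e^jS$. Let *student* $(j,i)$ be its prefix through exit $i$, of length $t_{j,i}$. Use the last exit if there are fewer than $i$.
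2. List 1 consists of the students $(1,1),\dots,(K,1)$.
3. For $2\le i\le k$, cut $\{1,\dots,K\}$ into $\lceil K/\ell_i\rceil$ intervals of length at most $\ell_i$. Group the indices $j$ by interval and by *scale* $\lceil\log_2t_{j,i}\rceil$. List $i$ contains student $(j,i)$ for the largest $j$ of each group, in order of scale.
4. Interleave the $k$ lists.
5. Given $s$, let $j_1$ be the least index with $e^{j_1}S\ge s$. Let $j_i$ be the largest index in the group of $j_{i-1}$ for list $i$. Enable only the students $(j_i,i)$.

## 4 Theoretical Analysis

Our main result is that Algorithm 1 is optimal up to an additive constant.

**Theorem 1 (Early exit).** For all $R>1$ and $C\ge1$,
$$\kappa\ln R\;\le\;\rho_\infty(R,C)\;\le\;\kappa\ln R+5.$$
A deterministic architecture achieves slowdown $e\lceil\ln R\rceil$.

The loss arises because networks with very different mean times can do their work on the same time scale. Suppose that network $j$ spends about $(j+1-\xi)_+$ units on an input of type $\xi$, where $\Pr[\xi=v]\propto e^v$. Its mean time is proportional to $e^j$, and a constant fraction comes from type $j$, which it handles in one unit. The more accurate network $j+i$ needs $i+1$ units on that type. So $t$ units of work serve only $t$ of the $\ln R$ budgets.

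This example uses many exits. The next theorem shows how the price depends on their number.

**Theorem 2 (Few exits).** Fix $k\ge2$. As $R\to\infty$, uniformly over $C\ge k$,
$$\rho_k(R,C)=\Theta_k\!\left(\frac{\ln R}{\ln^{(k-1)}R}\right).$$
The lower bound holds for all $C\ge1$.

The orders for two, three and four exits are therefore $1$, $\ln R/\ln\ln R$ and $\ln R/\ln\ln\ln R$.

One can avoid the slowdown by storing many networks and running only one. No routing scheme avoids both costs.

**Theorem 3 (Time versus size).** For all $R>1$, $M\ge2$ and $C\ge2$,
$$\frac1{12}\left\lfloor\frac{\lfloor\ln R\rfloor}{4M}\right\rfloor\;\le\;\rho_{\rm skip}(R,C,M)\;\le\;e\left(1+\frac{\lceil\ln R\rceil}{M-1}\right).$$

**Theorem 4 (Anytime inference).** We have $\rho_{\rm any}(R,C)\le4$, and $\rho_{\rm any}(R,C)\to4$ as $R\to\infty$, uniformly in $C$.

The upper bound in Theorem 4 is the doubling argument of [2].

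All four lower bounds use one family of teachers. Let $\xi$ be a random variable with finite support, and let $\tau_1,\dots,\tau_K$ be positive functions on its support. A *schedule* is a family of nondecreasing functions $t_j(u)\ge0$ with $\sum_jt_j(u)\le u$. It records the work given to network $j$ by time $u$. Put
$$Q_j(u)=\Pr_\xi\big[\tau_{j'}(\xi)>t_{j'}(u)\text{ for all }j'\ge j\big].$$
This is the probability that no network of index at least $j$ has finished.

**Theorem 5 (Reduction to scheduling).** Fix $\xi$, the functions $\tau_j$, errors $\frac12=\epsilon_0>\epsilon_1>\dots>\epsilon_K=0$, and $\delta\in(0,1)$. For arbitrarily large $\lambda$ there is an instance, whose input contains $\xi$, with the following properties.

(a) For each $j$, some network has error $\epsilon_j$, halts by time $(1+\delta)\lambda\tau_j(\xi)$, and has one exit for each distinct value of $\tau_j$.

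(b) Every architecture has a schedule such that, for every setting, either mode, and all $j$ and $u$,
$$\Pr[F_{\lambda u}=0]+\frac{\Pr[F_{\lambda u}=-g]}{\epsilon_{j-1}}\;\ge\;Q_j(u)-\delta.\tag{1}$$

If $\Sigma$ is finite, the input dimension can be taken to be $O(\log\lambda)$.

In finite precision, Theorems 1, 2 and 4 therefore hold even when reading the whole input takes negligible time. Appendix A proves Theorem 5, and Appendix B solves the resulting scheduling problems.

## 5 Limitations, Broader Impact, and Future Work

These are worst-case results. The hard teachers are synthetic and have steep error curves, so the bounds do not conflict with the gains from connections observed in [1]. They show that a proof of such gains must use properties of the teacher or the data. Our algorithms combine given networks and do not address the cost of training them.

The results also bear on design. Two-exit cascades can be merged at constant overhead. For deeper cascades over a wide range of budgets, a general method must pay in either time or size.

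Two questions remain open. For deterministic architectures we place the leading constant of Theorem 1 only between $\kappa$ and $e$. We also do not know the prices when the input coordinates are independent.

## References

[1] D. Dennis, A. Shetty, A. Sevekari, K. Koishida, V. Smith. Progressive ensemble distillation: Building ensembles for efficient inference. NeurIPS, 2023.

[2] S. Russell, S. Zilberstein. Composing real-time systems. IJCAI, 1991.

[3] S. Zilberstein, F. Charpillet, P. Chassaing. Optimal sequencing of contract algorithms. *Ann. Math. Artif. Intell.*, 2003.

[4] M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

[5] H. Hu, A. Grubb, J. A. Bagnell, M. Hebert. Efficient feature group sequencing for anytime linear prediction. UAI, 2016.

[6] H. Hu, D. Dey, M. Hebert, J. A. Bagnell. Learning anytime predictions in neural networks via adaptive loss balancing. AAAI, 2019.

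[7] T. Bolukbasi, J. Wang, O. Dekel, V. Saligrama. Adaptive neural networks for efficient inference. ICML, 2017.

[8] G. Huang et al. Multi-scale dense networks for resource efficient image classification. ICLR, 2018.

[9] M. Streeter. Approximation algorithms for cascading prediction models. ICML, 2018.

[10] W. Jitkrittum et al. When does confidence-based cascade deferral suffice? NeurIPS, 2023.

[11] S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.

[12] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.

[13] D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes*, 1974.

[14] A. Drucker. Multitask efficiencies in the decision tree model. CCC, 2009.

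[15] C. Shannon. The synthesis of two-terminal switching circuits. *Bell Syst. Tech. J.*, 1949.

[16] O. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofiz.*, 1958.

[17] R. Impagliazzo, R. Jaiswal, V. Kabanets. Approximately list-decoding direct product codes and uniform hardness amplification. FOCS, 2006.

## A Teachers That Prevent Sharing

We first build bits whose costs add up in every architecture. The input consists of disjoint blocks $1,\dots,J$ and a fixed number of further coordinates. Block $p$ carries a balanced $\pm1$-valued function $h_p$.

Given $\eta\in(0,1)$, say that a function $\Phi$ of the input *sees* block $p$ if, for some $o\in\{-1,0,1\}$ and some fixing of all coordinates outside the block,
$$\big|\Pr[\Phi=o\mid h_p=1]-\Pr[\Phi=o\mid h_p=-1]\big|>\eta,$$
where the block is uniformly distributed.

**Lemma 6.** Fix $c_1,\dots,c_J>0$ and $\eta$, and write $c(A)=\sum_{p\in A}c_p$. For arbitrarily large $\lambda$, the blocks and functions can be chosen so that:

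(i) $h_p$ is computable with at most $(1+\eta)\lambda c_p$ gates;

(ii) every architecture has sets $A(u)$, increasing in $u$, with $c(A(u))\le u$, such that $F_{\lambda u}$ sees no block outside $A(u)$, under any setting and in either mode.

For finite $\Sigma$, $O(\log\lambda)$ coordinates suffice.

*Proof.* **Parity construction.** For any $\Sigma$, give block $p$ exactly $\lceil\lambda c_p\rceil$ coordinates and let $h_p$ be their product. Let $A(u)$ consist of the blocks read in full by time $\lambda u$. A proper subset of a block is independent of its parity, so (i) and (ii) hold for large $\lambda$.

**Short inputs.** Let $\Sigma$ be finite. Choose $\gamma\in(0,\frac14)$ with $(1+\gamma)^2\le(1+\eta)(1-2\gamma)$, and put $D=\frac12\ln(2/\eta^2)$. Choose $m$ so large that each $m_p=\lceil mc_p\rceil$ satisfies
$$m_p\le(1+\gamma)mc_p,\qquad D/m_p\le\tfrac12,\qquad H_2(D/m_p)\le\gamma,$$
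where $H_2$ is the binary entropy. Let $n\to\infty$ with everything else fixed, and put $N=2^n$ and $\lambda=(1-2\gamma)mN/n$.

Block $p$ consists of a sign $w$ and strings $z_1,\dots,z_{m_p}\in\{\pm1\}^n$, so $d=O(n)$. Draw independent uniform tables $f_{p,i}:\{\pm1\}^n\to\{\pm1\}$ and set
$$h_p=w\prod_if_{p,i}(z_i).$$
Lupanov's theorem [16] states that every Boolean function of $n$ variables has a circuit of at most $(1+o(1))2^n/n$ two-input gates. Copying the inputs into gates first costs $O(n)$. This gives (i).

*A fixed function rarely sees a block.* Fix $\Phi$, $p$, $o$ and the coordinates outside block $p$. Write $f=(f_i)_i$ for the tables of this block, and put
$$\Pi_f(z)=\prod_if_i(z_i),\qquad \psi(z)=\mathbf 1[\Phi(1,z)=o]-\mathbf 1[\Phi(-1,z)=o].$$
The difference of conditional probabilities equals $\langle\psi,\Pi_f\rangle=\mathbb E_z[\psi\,\Pi_f]$. Call $f$ *bad* if this exceeds $\eta$ in absolute value.

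Take a maximal family of bad tuples whose functions $\Pi_f$ have pairwise inner products at most $\eta^2/2$ in absolute value. Suppose it has $r$ members. Since $\|\psi\|\le1$, suitable signs give
$$r^2\eta^2\le\Big\|\sum\pm\Pi_f\Big\|^2\le r+r^2\eta^2/2,$$
so $r\le2/\eta^2$.

Every bad $f'$ has $|\langle\Pi_f,\Pi_{f'}\rangle|>\eta^2/2$ for some member $f$. Let $\beta_i$ be the relative Hamming distance from $f_i'$ to the nearer of $\pm f_i$. Then $\prod_i(1-2\beta_i)>\eta^2/2$, and hence $\sum_i\beta_i\le D$. The entropy bound for Hamming balls leaves at most $(2/\eta^2)2^{m_p}2^{\gamma m_pN}$ bad tuples. A union bound over $o$ and the outside coordinates gives
$$\Pr[\Phi\text{ sees }p]\le2^{-(1-\gamma)mc_pN+O(n)}.\tag{2}$$
For fixed $\Phi$, this event depends only on the tables of block $p$.

*Counting.* Fix a nonempty $A$ and put $U=\lambda c(A)$. Consider tuples $(\Phi_p)_{p\in A}$ computed at marked nodes of one wiring with at most $U$ gates, allowing a separate setting for each $p$.

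Delete the gates that feed no marked node, and suppose $r$ remain. There are at most $(r+d+1)^{2r+J}|\Sigma|^{|\Sigma|^2Jr}$ descriptions with arbitrarily numbered gates. Each gate is identified by a sequence of operand choices starting from a mark, so all $r!$ numberings give different descriptions. Using $(r+d+1)^r/r!\le e^{r+d+1}$, the number of tuples is at most
$$(U+d+1)^{U+J+1}\,2^{O(U+d)}\le2^{(1-2\gamma)mc(A)N+o(N)}.$$
By (2) and independence, the probability that some tuple has $\Phi_p$ seeing $p$ for every $p\in A$ is at most $2^{-\gamma mc(A)N+o(N)}$. For large $n$, fix tables for which this happens for no nonempty $A$.

*The sets $A(u)$.* Given an architecture, replace each exit by a gate that updates the held answer. Its operands are the previous held answer and the exit's operand. This wiring is independent of setting and mode. Let $A(u)$ contain every block seen by some $F_v$ with $v\le\lambda u$, under some setting and mode. If $c(A(u))>u$, one witness for each block gives a tuple of the kind just excluded. This proves (ii). ∎

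**Proof of Theorem 5.** Let $\theta_{j,1}<\theta_{j,2}<\cdots$ be the values of $\tau_j$, and put $\theta_{j,0}=0$. Apply Lemma 6 to blocks $(j,i)$ of cost $\theta_{j,i}-\theta_{j,i-1}$. If there are $J$ blocks, take $\eta$ with $J\eta(1+1/\epsilon_{K-1})\le\delta$. The blocks with first index $j$ form *row* $j$. Call $(j,i)$ *needed* if $\theta_{j,i}\le\tau_j(\xi)$, so the needed blocks of row $j$ have total cost $\tau_j(\xi)$.

Generate the input as follows.

1. Draw $\xi$ and write it in the extra coordinates.
2. Draw an independent uniform sign $y=y_K$. For $j=K-1,\dots,0$, obtain $y_j$ by flipping $y_{j+1}$ independently with probability $(\epsilon_j-\epsilon_{j+1})/(1-2\epsilon_{j+1})$. Then $\Pr[y_j\ne y]=\epsilon_j$.
3. In each row $j$, draw signs $b_{j,i}$ uniformly, subject to the needed ones having product $y_j$.
4. Independently draw each block $p$ uniformly from $\{h_p=b_p\}$.

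The teacher multiplies $h_p$ over the needed blocks of row $K$, so $g(x)=y$.

For (a), evaluate the blocks of row $j$ in order and output their product after the last needed one. The exits and the tests on $\xi$ take $O(1)$ instructions. As $\eta<\delta$, the time bound holds for large $\lambda$.

For (b), let $t_j(u)$ be the cost of the blocks of row $j$ in $A=A(u)$. This is a schedule. Fix $j$ and $u$, and condition on a value of $\xi$ counted by $Q_j(u)$.

Every row $j'\ge j$ has a needed block outside $A$. The signs of its blocks in $A$ are therefore uniform, and independent of the other rows and of $y_0,\dots,y_K$. The rows below $j$ depend on $y$ only through $y_{j-1}$. Consequently, given $b_A=(b_p)_{p\in A}$, each value of $y$ has probability at least $\epsilon_{j-1}$.

Resample the blocks outside $A$ uniformly, and let $\tilde F$ be the value of $F_{\lambda u}$ on the new input. It is independent of $y$ given $b_A$. Hence $\Pr[\tilde F=-y]\ge\epsilon_{j-1}\Pr[\tilde F\ne0]$, that is,
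$$\Pr[\tilde F=0]+\Pr[\tilde F=-y]/\epsilon_{j-1}\ge1.\tag{3}$$
Given $y$ and all the signs $b_p$, the blocks are independent. By (ii), resampling them one at a time changes the probability of each answer by at most $J\eta$ in total. So (3) holds for $F_{\lambda u}$ with right side $1-\delta$. Averaging over $\xi$ gives (1). ∎

## B Proofs of Main Theorems

Throughout, we apply Theorem 5 with $\epsilon_j=\frac12(\delta/C)^j$ for $j<K$, so that
$$C\epsilon_j\le\delta\epsilon_{j-1}\qquad(1\le j\le K).\tag{4}$$

**Lemma 7.** Suppose each $\tau_j$ takes at most $k$ values, $\mathbb E\tau_j\le B_j$, and $\max_jB_j\le R\min_jB_j$. Then for every $U>0$,
$$\rho_k(R,C)\ge\inf_{\text{schedules}}\ \frac1K\sum_{j=1}^K\frac1{B_j}\int_0^UQ_j(u)\,du.$$

*Proof.* Put $s_j=(1+\delta)\lambda B_j$ and $S=\min_js_j$. By Theorem 5(a), $\mathrm{opt}_k(s_j)\le\epsilon_j$. Suppose a random architecture achieves slowdown $\rho$. By (1) and (4), its setting for $s_j$ is still running at time $\lambda u$ with probability at least $\mathbb EQ_j(u)-2\delta$. Integrating gives
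$$(1+\delta)\rho B_j\ge\mathbb E\int_0^UQ_j(u)\,du-2\delta U.$$
Divide by $B_j$, average over $j$, bound the expectation below by the infimum, and let $\delta\to0$. ∎

### B.1 Proof of Theorem 1

**Upper bound.** In Algorithm 1 the selected network has error at most $\mathrm{opt}_\infty(s)$, and $\ln(s_j/s)$ is uniform on $[0,\ell)$. The mean slowdown is at most
$$K\,\frac{e^\ell-1}{\ell}\le\Big(\frac{\ln R}\ell+2\Big)\kappa\ell\le\kappa\ln R+5.$$
The fixed grid $e^jS$, $1\le j\le\lceil\ln R\rceil$, gives the deterministic bound.

**Lower bound.** Fix integers $K$ and $H$, and put $\Delta=(\ln R)/K$. Let $\xi\in\{1,\dots,H\}$ satisfy $\Pr[\xi>v]=1/(v+1)$ for integers $0\le v<H$. Its mean is $\mathcal H=\sum_{v=1}^H1/v$. Take
$$\tau_j(\xi)=e^{j\Delta}\xi,\qquad B_j=e^{j\Delta}\mathcal H.$$

Fix a schedule and $u<H$. Put $w_i=t_i(u)+e^{i\Delta}$, so that $\sum_iw_i\le u+KR$. Since $\Pr[\xi>v]\ge1/(v+1)$ for all real $v\in[0,H)$,
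$$Q_j(u)=\Pr\Big[\xi>\max_{i\ge j}t_i(u)e^{-i\Delta}\Big]\ge\min_{i\ge j}\frac{e^{i\Delta}}{w_i}.$$
Assign to each $j$ the largest minimizer $i\ge j$. Every index between $j$ and $i$ is then also assigned $i$. This divides $\{1,\dots,K\}$ into intervals, each ending at its assigned index.

An interval of $r$ indices ending at $i$ contributes to $\sum_je^{-j\Delta}Q_j(u)$ at least
$$\frac1{w_i}\sum_{a=0}^{r-1}e^{a\Delta}=\frac{e^{r\Delta}-1}{(e^\Delta-1)w_i}\ge\frac{\kappa\,(r\Delta)^2}{(e^\Delta-1)w_i}.$$
The numbers $r\Delta$ sum to $\ln R$. By Cauchy–Schwarz,
$$\sum_je^{-j\Delta}Q_j(u)\ge\frac{\kappa\ln^2R}{(e^\Delta-1)(u+KR)}.$$
Lemma 7 with $U=H$ now yields
$$\rho_\infty(R,C)\ge\frac{\kappa\ln^2R}{K(e^\Delta-1)}\cdot\frac{\ln(1+H/(KR))}{\mathcal H}.$$
The second factor tends to $1$ as $H\to\infty$. The first tends to $\kappa\ln R$ as $K\to\infty$. ∎

### B.2 Proof of Theorem 2

**Upper bound.** In Algorithm 2, an enabled student that answers gives the answer of network $j_i$, and $j_i\ge j_1$. The student $(j_k,k)$ always answers. A union bound gives error at most $k\cdot\mathrm{opt}_k(s)$.

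Let $q_{j,i}$ be the probability that the first $i-1$ exits of network $j$ give no answer. On that event its halting time is at least $t_{j,i}$, so
$$q_{j,i}\,t_{j,i}\le e^jS.\tag{5}$$
Since $q_{j,1}=1$, student $(j_1,1)$ ends by position $2e^{j_1}S$ of list 1.

For $i\ge2$, list $i$ has at most $2K/\ell_i$ students of each scale. Student $(j_i,i)$ has the same scale as $(j_{i-1},i)$. Summing over scales, it ends by position $(8K/\ell_i)\,t_{j_{i-1},i}$ of its list.

On a given input, take the least $i$ for which $(j_i,i)$ would answer. The ensemble halts by the end of that student. If $i\ge2$, then $(j_{i-1},i-1)$ gives no answer, an event of probability $q_{j_{i-1},i}$. By (5), the mean time is at most
$$k\,e^{j_1}S\Big(2+8K\sum_{i=2}^k\frac{e^{j_{i-1}-j_1}}{\ell_i}\Big).$$
The summand for $i=2$ is $1/\ell_2$. For $i\ge3$ and large $R$,
$$j_{i-1}-j_1\le\ell_2+\dots+\ell_{i-1}\le k\ell_{i-1}\le k+\tfrac12\ln\ell_i,$$
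so the summand is at most $e^k/\sqrt{\ell_i}\le e^k/\ell_2$. As $e^{j_1}S\le es$, the slowdown is $O_k(K/\ell_2)$. Finally, $\ell_2=\Theta_k(\ln^{(k-1)}R)$.

**Lower bound.** Now put $K=\lfloor\ln R\rfloor$, $\ell_k=K$ and $\ell_{i-1}=\ln\ell_i$ for $i=k,\dots,3$. Take $R$ large enough that $\ell_2\ge1$. Let $\theta_1=1$ and $\theta_i=e^K\ell_i$ for $2\le i\le k$. For $\xi$ uniform on $(0,1]$, define
$$\tau_j(\xi)=\max\{\theta_i:\ i=1\text{ or }\xi\le e^j/\theta_i\}.$$
Only the position of $\xi$ among finitely many thresholds matters, so we may treat it as finitely supported. Each $\tau_j$ has at most $k$ values and mean at most $B_j=ke^j$.

Fix a schedule and put $U=e^KK/(4k)<\theta_k$. For $2\le i<k$, at most $K/(4k\ell_i)$ indices $j'$ have $t_{j'}(U)\ge\theta_i$. For each of them, discard every $j\in[j'-\ell_i,j']$. This discards at most $K/(2k)$ indices for each $i$, so at least $K/2$ remain.

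Let $j$ remain, let $\xi\le e^j/\theta_2$, and let $j'\ge j$. We claim that $\tau_{j'}(\xi)>t_{j'}(U)$. This is immediate if $t_{j'}(U)<\theta_2$. Otherwise $\theta_i\le t_{j'}(U)<\theta_{i+1}$ for some $2\le i<k$. Then $j'>j+\ell_i$, and
$$\frac{e^{j'}}{\theta_{i+1}}\ge\frac{e^je^{\ell_i}}{e^K\ell_{i+1}}=e^{j-K}\ge\xi.$$
Thus $\tau_{j'}(\xi)\ge\theta_{i+1}$, which proves the claim.

Every remaining $j$ therefore has $Q_j(u)\ge e^j/\theta_2$ for all $u\le U$. Lemma 7 gives
$$\rho_k(R,C)\ge\frac{U}{2k\theta_2}=\frac{K}{8k^2\ell_2}=\Omega_k\!\left(\frac{\ln R}{\ln^{(k-1)}R}\right).\qquad∎$$

### B.3 Proof of Theorem 3

**Upper bound.** Put $K=\lceil\ln R\rceil$. For each budget $e^jS$, $1\le j\le K$, store the first $t=\lfloor(M-1)Z/K\rfloor$ instructions of the oracle network. Also store, as a fallback, a most accurate network with at most $Z$ instructions. The total size is at most $MZ$.

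Given $s$, run the prefix for the next grid budget, and run the fallback if it gives no answer. The error is at most twice the oracle's. By Markov's inequality the fallback is used with probability at most $es/(t+1)$. The mean time is therefore at most $es\,(1+K/(M-1))$.

**Lower bound.** Put $K=\lfloor\ln R\rfloor$ and $L=\lfloor K/(4M)\rfloor$, and assume $L\ge1$. Let $\xi\in\{1,\dots,K+1\}$ satisfy $\Pr[\xi\le j]=p_j:=e^{j-K-1}$. Take
$$\tau_j(\xi)=p_1+\min\{L,(j+1-\xi)_+\}.$$
Then $\mathbb E\tau_j\le p_1+\sum_{v\le j}p_v\le3p_j$, and $\Pr[\xi=j]\ge p_j/2$.

Use the instance of Theorem 5 built from the parity construction, with $\delta\le\frac12$. Network $j$ has at most $Z=2\lambda L$ instructions and mean time at most $s_j=3(1+\delta)\lambda p_j$. These budgets lie in $[s_1,Rs_1]$.

Given an architecture with at most $MZ$ instructions, let $t_j$ be the cost of the blocks of row $j$ all of whose coordinates occur in it. Then $\sum_jt_j\le2ML\le K/2$. Call $j$ *covered* if $t_{j'}\ge j'-j+1$ for some $j'\ge j$. Row $j'$ covers at most $t_{j'}$ indices, so at least half of the indices are uncovered.

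Let $j$ be uncovered and condition on $\xi=j$. No run of at most $\lambda L$ steps reads all the needed coordinates of a row $j'\ge j$:

- If $j'-j+1\le L$, then $\tau_{j'}(j)>t_{j'}$, so some needed coordinate is absent from the architecture.
- Otherwise the row has more than $\lambda L$ needed coordinates.

Each row is uniform subject to a single parity constraint on its needed coordinates. So, however instructions are chosen, each new coordinate read from a row $j'\ge j$ is a fair coin. It is independent of the past, of the rows below $j$, and of $y_0,\dots,y_K$. Thus $F_{\lambda L}$ depends on $y$ only through $y_{j-1}$, and it satisfies (3) conditionally on $\xi=j$.

For a random architecture, some fixed $j$ is uncovered with probability at least $\frac12$. By (4), a setting with mean error at most $C\epsilon_j$ is then still running at time $\lambda L$ with probability at least $p_j/4-\delta$. Hence $\rho s_j\ge\lambda L(p_j/4-\delta)$. Since $p_j\ge e^{-K}$, letting $\delta\to0$ gives $\rho\ge L/12$. ∎

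### B.4 Proof of Theorem 4

**Upper bound.** Run optimal single-exit networks for the budgets $2S,4S,\dots$ in order, until the range is covered. For $2^{j-1}S\le s\le2^jS$, the network for $2^jS$ has finished by time $2^{j+1}S\le4s$.

**Lower bound.** Fix $\rho<4$, and choose $\eta>0$ with $\rho'=(1+\eta)^2\rho<4$. Use the constant functions $\tau_j=B_j=(1+\eta)^{j-1}$, $1\le j\le K$. Take $R\ge B_K$ and $\delta<\min\{\eta,1/(2K)\}$.

Suppose a random network has slowdown at most $\rho$, and put $u_j=(1+\delta)\rho B_j$. The left side of (1) is at most $\Pr[F_{\lambda u}\ne g]/\epsilon_{j-1}$. By (4) and the monotonicity of $Q_j$, we get $\mathbb EQ_j(u_j)\le2\delta$. Here $Q_j\in\{0,1\}$, so a union bound gives one schedule with $Q_j(u_j)=0$ for all $j$.

We finish with the classical bidding argument [3, 4]. Put $j_0=0$. While $j_a<K$, choose an index $j_{a+1}>j_a$ that has finished by time $u_{j_a+1}$. Say this ends with $j_r=K$, and put $T_a=B_{j_1}+\dots+B_{j_a}$ and $T_0=0$. All of $j_1,\dots,j_{a+1}$ have finished by time $u_{j_a+1}$, so
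$$T_1\le\rho',\qquad T_{a+1}\le\rho'(T_a-T_{a-1})\quad(1\le a<r).$$
The ratios $x_a=T_{a+1}/T_a$ exceed $1$. They satisfy $x_1\le\rho'$ and, for $a\ge2$,
$$x_a\le\rho'(1-1/x_{a-1})\le(\rho'/4)\,x_{a-1}.$$
Hence $r$ is bounded in terms of $\rho'$ alone, and so is $B_K\le T_r\le4^r$. This is a contradiction once $K$ exceeds a bound that does not depend on $C$. ∎
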